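\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{proofsketch}{\par\noindent\textit{Proof Sketch.} }{\hfill$\square$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pass}{\mathrm{Pass}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\tc}{\tau^{\mathrm{C}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ub}{\bar u}
\newcommand{\yb}{\bar y}
\newcommand{\Hh}{\widehat H}

\title{Optimal Mechanisms for Strategic Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal decides whether to approve a product using a trial that a privately informed agent pays for and may abandon. Hossain, Chen and Chen studied the best p-value threshold in this game. We optimize over all approval mechanisms, including sequential and interactive ones, and let both the effect size and the revenue be private. Among mechanisms that keep ineffective products out, one maximizes the approval probability and the profit of every effective type at once: the agent names an effect size and the principal runs a calibrated CUSUM test. When revenue is known, this mechanism has no false positives and no false negatives, and it has the least expected sample size of any error-free mechanism at every effect size. For a principal who tolerates false positives, we prove a complete class theorem. If revenue has a non-increasing density, every mechanism is weakly dominated, in size and in power at every alternative, by a menu of sequential likelihood ratio tests whose approval boundary follows the running minimum of the evidence. These optimality results are exact and hold in discrete time.
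\end{abstract}

\section{Introduction}

The evidence behind a regulatory decision is usually produced by a party that wants one particular answer. A drug company knows more about its compound than the regulator does, pays for the trial, and can walk away from it. An approval standard therefore determines which products get tested and how much data they bring, as well as how the data are read.

Hossain, Chen and Chen~\cite{hcc} model this as a Stackelberg game. The principal announces a p-value threshold. An agent who knows its product's effectiveness then chooses whether to enter and how many costly samples to collect. They identify a critical threshold $\widehat\alpha$, the largest that keeps ineffective products out, and show that the optimal threshold is at least $\widehat\alpha$. They also point to a difficulty: revenues vary widely, and a threshold strict enough for a blockbuster excludes good drugs with small markets. Their analysis takes the form of the test as given, which leaves the underlying design question open. \emph{If the principal may commit to any procedure, and knows neither the effect size nor the revenue, which procedure should it use?} Our contributions are as follows.

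\begin{enumerate}[leftmargin=2em,itemsep=2pt]
\item \textbf{The Exact Cost of Approval:} Suppose that a false approval must cost at least $B$ in expected spending, whatever quitting rule the agent uses. We determine the least possible cost $K(\mu)$ per true approval at each effectiveness $\mu$. It is attained by Page's CUSUM rule with a head start (Theorem~\ref{thm:cost}).

\item \textbf{A Uniformly Optimal Mechanism:} The menu of these CUSUM tests is uniformly most powerful, over effect sizes and revenues, among all mechanisms without false positives (Theorem~\ref{thm:ump}). It needs no prior. With known revenue it brings the loss of~\cite{hcc} to zero, at the least possible expected sample size (Corollary~\ref{cor:known}).

\item \textbf{A Complete Class for the Error Trade-off:} We solve the design problem under an arbitrary cap on the profit of ineffective products, also allowing the agent to be unsure whether its product works. The solution is always a \emph{ratchet test}, a family that runs from Wald's sequential test to CUSUM (Theorem~\ref{thm:ratchet}). When revenue has a non-increasing density, menus of such tests dominate all mechanisms in size and power and contain a Stackelberg equilibrium (Theorem~\ref{thm:complete}).
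\end{enumerate}

\paragraph{Additional Related Works:}
For a trial of fixed design, Tetenov~\cite{tetenov} shows that the maximin test has level equal to the ratio of cost to revenue. Bates et al.~\cite{bates22} characterize contracts that deter null agents through e-values. They include a finite-horizon version with per-round costs, in which the agent's response is computed by dynamic programming. Bates et al.~\cite{bates23} and Shi et al.~\cite{shi24} bound false discovery rates through incentives. Shi et al.~\cite{shi25} and Ramdas~\cite{ramdas} construct truthful menus for a fixed experiment when the principal can set rewards. Chugg et al.~\cite{chugg} characterize null-deterring sequential contracts by e-processes when there is no per-sample cost. Artola Velasco et al.~\cite{artola} fix a sequential test and optimize a subsidy. In our setting rewards are fixed, every sample is costly, and the test itself is optimized.

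The closest work is that of McClellan~\cite{mcclellan}, who, like Henry and Ottaviani~\cite{henry}, studies approval with Brownian evidence about a binary state. He shows that the agent's option to quit leads to an approval threshold that falls with the running minimum of the belief, and he treats private information with two types. That form of boundary, and the device of testing incentives against threshold quitting rules, are his. Our results cover composite hypotheses and a continuum of multidimensional private types, and they give optimality for all effective types simultaneously.

CUSUM was introduced by Page~\cite{page} for change detection, and its head start by Lucas and Crosier~\cite{lucas}. Moustakides~\cite{moustakides} proved its exact optimality for change detection, and we adapt his optimal stopping argument in one step of Theorem~\ref{thm:cost}. There is no change point in our problem. Our theorems can be read as strategic counterparts of those of Wald and Wolfowitz~\cite{ww} and Karlin and Rubin~\cite{kr}.

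\section{Model}

\paragraph{Preliminaries:}
A product generates i.i.d.\ outcomes $X_1,X_2,\ldots\in\{0,1\}$ with mean $\mu\in(0,1)$. It is \emph{effective} if $\mu$ exceeds a baseline $\mu_b\in(0,1)$ and \emph{ineffective} otherwise. Entering costs the agent $c_0$, each sample costs $c>0$, and approval brings revenue $R\in(0,B]$. The type $(\mu,R)$ is private, while $\mu_b,c_0,c$ and $B$ are public. We assume throughout that
\[
c/\mu_b<c_0<B .
\]
In the drug data of~\cite{hcc}, $c_0/c$ is several hundred or more. Their model has known revenue, which is the case $R=B$. We drop their bounds on the sample size and return to the upper bound in Section~\ref{sec:safe}.

\paragraph{Hypothesis Testing:}
A \emph{test} $\delta=(\tau,A)$ consists of a possibly randomized stopping time $\tau\in\{0,1,\ldots,\infty\}$ and an approval event $A\subseteq\{\tau<\infty\}$ determined at time $\tau$. A \emph{quitting rule} is a stopping time $\sigma$ of the outcomes. Under it, the agent leaves without approval if it is asked for more than $\sigma$ samples.

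\begin{definition}[Agent Utility]
The utility of completing $\delta$, and the value of $\delta$ when quitting is allowed, are
\begin{align*}
u_\delta(\mu,R)&=R\,\P_\mu(A)-c\,\E_\mu\tau-c_0,\\
V_\delta(\mu,R)&=\sup_\sigma\big\{R\,\P_\mu(A,\tau\le\sigma)-c\,\E_\mu[\tau\wedge\sigma]\big\}-c_0 .
\end{align*}
\end{definition}

The supremum is unchanged if we allow $\sigma$ to use independent randomization. By monotone convergence, it is also unchanged if we require $\sigma$ to be bounded.

\paragraph{Game Theoretic Model:}
The principal commits to a \emph{mechanism} $M$, and the agent either abstains or pays $c_0$ to enter. The two parties may then exchange messages and randomize freely. After any number $n\ge0$ of samples, the principal approves, rejects, or requests another sample. Given a request, the agent either quits or pays $c$, in which case both parties see the next outcome. There are no transfers. This covers p-value thresholds with an agent-chosen sample size, group sequential designs and tests based on e-processes.

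Every strategy that enters $M$ induces a test. Let $U_M(\mu,R)$ be the larger of zero and the supremum of $u_\delta(\mu,R)$ over these tests. Any type can copy a strategy and quit early, so
\begin{equation}\label{eq:mimic}
V_\delta\le U_M\qquad\text{for every test $\delta$ induced in $M$.}
\end{equation}
A \emph{menu} is a mechanism in which the agent picks a test from a list and the principal runs it with private coins. For a menu, $U_M=(\sup_\delta V_\delta)_+$, where the supremum is over the list.

The function $U_M(\mu,\cdot)$ is convex, non-decreasing, 1-Lipschitz and zero on $[0,c_0]$. The approval probability of any best response is a subgradient of it. We therefore define the \emph{pass probability} $\Pass_M(\mu,R)$ as its left derivative at $R$. This breaks ties toward the lower approval probability, so an indifferent agent abstains. It follows that
\begin{equation}\label{eq:envelope}
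U_M(\mu,R)=\int_0^R\Pass_M(\mu,r)\,dr .
\end{equation}

\begin{definition}[Loss and Equilibrium]
For a prior $q$ on types and weights $\lambda_{fp},\lambda_{fn}\ge0$, the principal's loss is $\mathcal L(M)=\lambda_{fp}\FP(M)+\lambda_{fn}\FN(M)$, where\footnote{The loss in~\cite{hcc} counts $\mu=\mu_b$ as effective. This makes no difference when $\mu$ has a density, as it does there.}
\[
\FP(M)=\E_q[\Pass_M(\mu,R)\mid\mu\le\mu_b],\qquad \FN(M)=\E_q[1-\Pass_M(\mu,R)\mid\mu>\mu_b].
\]
A Stackelberg equilibrium is a mechanism of least loss. A mechanism is \emph{safe} if every ineffective type has pass probability zero, or equivalently has $U_M=0$.
\end{definition}

\section{Agent Best Response}\label{sec:agent}

We first construct our main mechanism and find how agents respond to it. Fix a \emph{claim} $\mu>\mu_b$, and write $\P_0=\P_{\mu_b}$ and $\P_1=\P_\mu$. Define
\[
\Lambda_i=\Big(\frac{\mu}{\mu_b}\Big)^{X_i}\Big(\frac{1-\mu}{1-\mu_b}\Big)^{1-X_i},\qquad
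L_n=\prod_{i=1}^n\Lambda_i,\qquad m_n=\min_{0\le j\le n}L_j,\qquad S_n=\frac{L_n}{m_n}.
\]
Here $L_n$ is the likelihood ratio and $S_n$ is the CUSUM statistic. They start from $L_0=S_0=1$, and $S_{n+1}=\max(1,S_n\Lambda_{n+1})$.

Let $\omega_0,\omega_1,\ldots$ be independent and uniform on $(0,1)$. Let $\tc$ be the first $n\ge0$ at which $S_n>h$, or at which $S_n=h$ and $\omega_n\le\gamma$. Define $\tau^{\mathrm L}$ in the same way with $(L_n,k,\gamma')$ in place of $(S_n,h,\gamma)$. Put $\tau^*_\mu=\tc\wedge\tau^{\mathrm L}$.

\begin{lemma}\label{lem:calibrate}
There are $h>1$, $k\in[1,h]$ and $\gamma,\gamma'\in[0,1]$ such that
\begin{equation}\label{eq:calibrate}
c\,\E_0\tc=B\qquad\text{and}\qquad c_0+c\,\E_0\tau^*_\mu=B .
\end{equation}
\end{lemma}

The proof is an intermediate value argument, given in Appendix~\ref{app:agent}.

\begin{definition}[CUSUM Menu]
In the menu $M^*$, the agent makes a claim $\mu>\mu_b$ and the principal approves at the time $\tau^*_\mu$ calibrated by \eqref{eq:calibrate}. The principal never rejects. We write $K(\mu)=c_0+c\,\E_\mu\tau^*_\mu$.
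\end{definition}

Any product would eventually pass this test, but a baseline product would spend $B$ on average to do so. The next two lemmas show that neither quitting early nor having a worse product improves on this.

\begin{lemma}\label{lem:price}
Let $\tc\ge1$ be a CUSUM time with any threshold, and put $\pi=c\,\E_0\tc$. If $\tau\le\tc$ and $\sigma$ are stopping times, which may depend on the $\omega_n$ drawn so far, then
\[
\pi\,\P_0(\tau\le\sigma)-c\,\E_0[\tau\wedge\sigma]\le\pi-c\,\E_0\tau .
\]
Equality holds if $S_\sigma=1$ and $\tau=\tc$ on the event $\{\tau>\sigma\}$.
\end{lemma}
\begin{proof}
The recursion for $S_n$ is monotone, so a copy restarted from $1$ at time $\sigma$ never exceeds the original. On $\{\tau>\sigma\}$, the conditional mean of $\tau-\sigma$ is therefore at most $\E_0\tc$, with equality in the stated case. Hence $c\,\E_0\tau\le c\,\E_0[\tau\wedge\sigma]+\pi\,\P_0(\tau>\sigma)$.
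\end{proof}

\begin{lemma}\label{lem:monotone}
Let $\delta$ be a function of the outcomes and of independent auxiliary variables, one drawn at each time $n\ge0$. Define $V^+_\delta$ like $V_\delta$, but let quitting rules see the auxiliary variables drawn so far. Suppose that turning failures into successes never prevents or delays an approval. Then $V_\delta(\mu',R)\le V^+_\delta(\mu_b,R)$ for all $\mu'\le\mu_b$.
\end{lemma}
\begin{proof}
A baseline agent can simulate outcomes $X_i'\le X_i$ of mean $\mu'$ by keeping each success with probability $\mu'/\mu_b$. Let $(\tau',A')$ be the result of running $\delta$ on $X'$ with the same auxiliary variables, and let $\sigma'$ be any quitting rule applied to $X'$. Let the agent quit at $\sigma=\sigma'\wedge\tau'$. Then $\tau\wedge\sigma\le\tau'\wedge\sigma'$ and $A'\cap\{\tau'\le\sigma'\}\subseteq A\cap\{\tau\le\sigma\}$.
\end{proof}

For effective agents we need a lower bound that holds for every test.

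\begin{theorem}\label{thm:cost}
Let $\delta=(\tau,A)$ be any test with $V_\delta(\mu_b,B)\le0$. Then for every $\mu>\mu_b$,
\[
c_0+c\,\E_\mu\tau\ \ge\ K(\mu)\,\P_\mu(A).
\]
\end{theorem}
\begin{proofsketch}
A baseline agent may quit when $L_n$ first falls to a level $t$. Averaging the resulting constraints over $t$ and changing measure gives a single constraint under $\P_\mu$. It involves the reciprocal of a CUSUM statistic, and $\tau^*_\mu$ meets it with equality. Attaching a multiplier produces an optimal stopping problem that $\tau^*_\mu$ solves. A bound on the multiplier then shows that rejecting early does not lower the cost per approval. The full proof is in Appendix~\ref{app:agent}.
\end{proofsketch}

\begin{corollary}\label{cor:response}
The menu $M^*$ is safe. For $\mu>\mu_b$ we have $U_{M^*}(\mu,R)=(R-K(\mu))_+$. If $R>K(\mu)$, it is a best response to claim $\mu$ truthfully and never quit.
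\end{corollary}
\begin{proof}
Lemma~\ref{lem:price} and \eqref{eq:calibrate} give $V^+_\delta(\mu_b,B)\le0$ for every test on the menu. Both $L_n$ and $S_n$ are non-decreasing in each outcome, so Lemma~\ref{lem:monotone} shows that $M^*$ is safe. By \eqref{eq:mimic}, Theorem~\ref{thm:cost} then applies to every strategy in $M^*$ and bounds its utility by $(R-K(\mu))\P_\mu(A)$. A truthful claim earns $R-K(\mu)$.
\end{proof}

\section{Principal Equilibrium}\label{sec:principal}

\subsection{Mechanisms Without False Positives}\label{sec:safe}

Among safe p-value thresholds, the best is the critical threshold $\widehat\alpha$ of~\cite{hcc}. We now identify the best among all safe mechanisms.

\begin{theorem}\label{thm:ump}
For every safe mechanism $M$ and every effective type $(\mu,R)$,
\[
\Pass_M(\mu,R)\le\Pass_{M^*}(\mu,R)=\one[R>K(\mu)]\qquad\text{and}\qquad U_M(\mu,R)\le U_{M^*}(\mu,R).
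\]
Any strategy in $M$ that gets this type approved with probability one uses at least $\E_\mu\tau^*_\mu$ samples in expectation.
\end{theorem}
\begin{proof}
By \eqref{eq:mimic}, Theorem~\ref{thm:cost} applies to every strategy in $M$. This gives the last statement, and also $U_M(\mu,R)\le(R-K(\mu))_+=U_{M^*}(\mu,R)$. In particular, $U_M(\mu,\cdot)$ vanishes on $[0,K(\mu)]$, and so does its left derivative.
\end{proof}

\begin{corollary}\label{cor:known}
Suppose that revenue is known, so $R=B$. Then $M^*$ approves every effective product with probability one and no ineffective product. Hence $\mathcal L(M^*)=0$ for all $q,\lambda_{fp},\lambda_{fn}$. Among all mechanisms that err on no type, $M^*$ minimizes the expected sample size simultaneously at every $\mu>\mu_b$, and
\[
\E_\mu\tau^*_\mu\le\frac{\log(R/c_0)+\log(\mu/\mu_b)}{\mathrm{KL}(\mu\,\|\,\mu_b)} .
\]
\end{corollary}
\begin{proof}
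Couple the outcomes under $\mu$ to dominate those under $\mu_b$. The test stops no later on the better sequence. With positive probability it stops strictly earlier, because it may fail to stop at time $0$ and then see only successes on one sequence and only failures on the other. So $K(\mu)<c_0+c\,\E_0\tau^*_\mu=R$, and Theorem~\ref{thm:ump} gives the optimality claims.

For the bound, apply Theorem~\ref{thm:cost} to the test that approves once $L_n\ge R/c_0$. This test has $\P_0(A)\le c_0/R$ and $\P_1(A)=1$, and Wald's identity bounds its mean duration as displayed.
\end{proof}

With known revenue, small errors could also be obtained by demanding a trial that costs almost $R$. The corollary eliminates errors with a sample size that is logarithmic in $R$. A test with a fixed approval boundary for $L_n$ cannot eliminate them, since after enough failures the cost of climbing back exceeds $R$ and even an effective agent quits.

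A large cap $n_{max}$ on the sample size changes little. Rejecting at time $n_{max}$ keeps $M^*$ safe. Markov's inequality for $L_n^{-1/2}$ gives $\P_\mu(\tau^*_\mu>n)\le\P_\mu(L_n\le k)\le\sqrt k\,\beta^n$, where $\beta=\sqrt{\mu\mu_b}+\sqrt{(1-\mu)(1-\mu_b)}<1$. So utility falls by at most $R\sqrt k\,\beta^{n_{max}}$. Utility is convex in $R$ and zero at $K(\mu)$. A type with $R>K(\mu)$ therefore still passes with probability at least $1-R\sqrt k\,\beta^{n_{max}}/(R-K(\mu))$.

\subsection{Mechanisms That Tolerate False Positives}

When revenue is private, the principal may let some lucrative ineffective products enter in order to attract more effective ones. We describe this tolerance by a continuous \emph{cap} $\ub:[0,B]\to[0,\infty)$, and call a test \emph{$\ub$-feasible} if
\[
V_\delta(\mu_b,r)\le\ub(r)\qquad\text{for all }r\in[0,B].
\]
Safety corresponds to $\ub=0$. By \eqref{eq:mimic}, all tests induced in a mechanism $M$ are feasible for the cap $U_M(\mu_b,\cdot)$. A cap imposes one constraint for each revenue and each quitting rule. Even so, the optimal test has a simple form.

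\begin{definition}[Ratchet Test]
A ratchet test for the claim $\mu$ has a rejection level $a\in[0,1]$ and a boundary $g:(0,1]\to(0,\infty)$. The function $g$ is non-decreasing, and $g(m)/m$ is non-increasing and at least $1$. At time $0$, a lottery decides whether to approve, reject or begin sampling. At each time $n\ge1$, the test
\[
\text{approves if }L_n>g(m_{n-1}),\qquad\text{rejects if }L_n<a,\qquad\text{continues if }a<L_n<g(m_{n-1}).
\]
At ties it may randomize, depending on the history.
\end{definition}

Thus the boundary may drop when the evidence reaches a new low, but never by a larger factor than the low itself drops. A constant $g$ gives Wald's sequential probability ratio test. The tests in $M^*$ have $a=0$ and $g(m)=\min(k,hm)$.

The next theorem also covers an agent who believes that its product has effectiveness $\mu$ with probability $p$ and $\mu_b$ otherwise. The informed agent is the case $p=1$, with the convention $0\cdot\infty=0$.

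\begin{theorem}\label{thm:ratchet}
Fix a cap $\ub$, an effectiveness $\mu>\mu_b$, a revenue $R\in(0,B]$ and a belief $p\in(0,1]$. There is a ratchet test $\delta^*$ for the claim $\mu$ that maximizes
\[
p\,u_\delta(\mu,R)+(1-p)\,u_\delta(\mu_b,R)
\]
over all $\ub$-feasible tests, and that satisfies $V_{\delta^*}(\mu',r)\le\ub(r)$ for all $\mu'\le\mu_b$ and $r\le B$.
\end{theorem}
\begin{proofsketch}
The Lagrange multiplier is a measure on revenues, which we view as a population of baseline imitators who quit in increasing order of revenue. The Lagrangian becomes a zero-sum game whose state is the likelihood ratio and the remaining mass of imitators. Its value is convex and submodular, which makes the remaining mass a function of $m_n$. A first-order condition then ties $g(m)/m$ to the CUSUM threshold at which the marginal imitator breaks even. That imitator's revenue rises as $m$ falls, so $g(m)/m$ is monotone. This lets us apply Lemma~\ref{lem:monotone} to cover all $\mu'\le\mu_b$. The full proof is in Appendix~\ref{app:principal}.
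\end{proofsketch}

\subsection{Characterizing the Optimal Mechanism}

Let $M_{\ub}$ be the menu of the tests $\delta^*$ from Theorem~\ref{thm:ratchet}, one for each $(\mu,R,p)$. For a revenue density $f$ on $(0,B]$, the \emph{power} of a mechanism $M$ at $\mu$ is $\int\Pass_M(\mu,R)f(R)\,dR$. Its \emph{size} is the supremum of this quantity over $\mu\le\mu_b$.

\begin{theorem}\label{thm:complete}
Let $M$ be any mechanism and let $\ub=U_M(\mu_b,\cdot)$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item Every agent $(\mu,R,p)$ with $\mu>\mu_b$ earns at least as much in $M_{\ub}$ as in $M$. It is a best response for this agent either to abstain or to complete the test designed for it. Every ineffective type $(\mu',R)$ earns at most $U_M(\mu_b,R)$ in $M_{\ub}$.
\item For every non-increasing revenue density, $M_{\ub}$ has no larger size than $M$, and no smaller power at every $\mu>\mu_b$.
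\item Suppose that under $q$, revenue has a non-increasing density given each $\mu$. Measure false positives by the size, computed with the revenue density of ineffective products. Then some menu of ratchet tests minimizes the loss over all mechanisms. The same holds for $\mathcal L$ itself if all ineffective products have $\mu=\mu_b$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Theorem~\ref{thm:ratchet} gives $U_{M_{\ub}}(\mu',\cdot)\le\ub$ for $\mu'\le\mu_b$. By \eqref{eq:mimic}, every strategy in $M$ or in $M_{\ub}$ induces a $\ub$-feasible test, and $\delta^*$ is the best such test for the agent.

(b) Up to endpoints, each level set $\{f>t\}$ is an interval $(0,s_t)$. By \eqref{eq:envelope},
\begin{equation}\label{eq:layer}
\int\Pass_M(\mu,R)f(R)\,dR=I_f\big(U_M(\mu,\cdot)\big),\qquad\text{where }I_f(v)=\int_0^\infty v(s_t)\,dt .
\end{equation}
The functional $I_f$ is monotone, so (b) follows from (a).

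(c) Let $\mathcal U$ be the set of 1-Lipschitz caps that vanish on $[0,c_0]$. It is compact in the supremum norm. On $\mathcal U$, each $I_f$ is Lipschitz with constant $f(c_0)\le1/c_0$. Let $f_0$ be the revenue density of ineffective products, and put
\[
\Phi(v)=\lambda_{fp}I_{f_0}(v)+\lambda_{fn}\FN(M_v),\qquad v\in\mathcal U .
\]
By (a) and \eqref{eq:layer}, any mechanism $M$ has loss at least $\Phi(U_M(\mu_b,\cdot))$. By Theorem~\ref{thm:ratchet}, $M_v$ has loss at most $\Phi(v)$. Both bounds hold for either version of the loss. It therefore suffices to show that $\Phi$ is continuous, so that it attains its minimum.

Suppose that $\|v-v'\|_\infty\le e$ and that $\delta$ is $v$-feasible. Run $\delta$ with probability $c_0/(c_0+e)$, and otherwise reject at once. This multiplies $V_\delta+c_0$ and $u_\delta+c_0$ by that probability. The new test is $v'$-feasible and loses at most $Be/c_0$ in utility. By symmetry, $|U_{M_v}-U_{M_{v'}}|\le Be/c_0$ on effective types, and \eqref{eq:layer} gives continuity.
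\end{proof}

Under the conditions of part (c), the choice among all mechanisms reduces to the choice of one function of revenue. We do not obtain that function in closed form. We also make no claim about the equilibrium for other revenue densities, or when revenue is private and false positives are averaged over products strictly below the baseline. Theorems~\ref{thm:ump} and~\ref{thm:ratchet}, Corollary~\ref{cor:known} and part (a) need no assumption on the prior. All of our optimality claims concern trials whose interim outcomes the agent can see.

\section{Numerical Study}

We illustrate Theorem~\ref{thm:ump} with the cardiovascular figures tabulated in~\cite{hcc}. In millions of dollars, these are $c_0=141$, $c=0.128$, a top revenue $B=10{,}000$ and a median revenue of $3{,}560$.

To obtain closed forms, take $\mu_b=(1-\Delta)/2$ and $\mu=(1+\Delta)/2$, and put $s=\mu/\mu_b$. Then $\log_sS_n$ is a reflected simple random walk. Its mean times to reach level $j$ from $0$, under $\mu_b$ and $\mu$ respectively, are
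\[
T_0(j)=\frac1\Delta\sum_{i=1}^j(s^i-1),\qquad T_1(j)=\frac1\Delta\sum_{i=1}^j(1-s^{-i}).
\]
Start the walk at the largest $j_0$ with $c\,T_0(j_0)\le c_0$, and approve at the smallest $j_1$ with $c\,T_0(j_1)\ge B$. This test is safe by Lemmas~\ref{lem:price} and~\ref{lem:monotone}, so Theorem~\ref{thm:cost} gives $\E_\mu\tau^*_\mu\le T_1(j_1)-T_1(j_0)$. Table~\ref{tab:numbers} compares the resulting bounds with the best safe p-value threshold, $\widehat\alpha\approx c_0/B=0.0141$.

\begin{table}[h]
\centering
\begin{tabular}{cc|ccc|ccc}
\toprule
&&\multicolumn{3}{c|}{CUSUM menu}&\multicolumn{3}{c}{p-value threshold $\widehat\alpha$}\\
$\Delta$&$(j_0,j_1)$&Mean samples&Pass&Break-even&Samples&Pass&Break-even\\
\midrule
0.04&$(22,69)$&$\le1{,}125$&1&$\le285$&2,800&0.98&410\\
0.02&$(26,105)$&$\le3{,}536$&1&$\le594$&7,900&0.91&1,030\\
0.01&$(29,149)$&$\le9{,}480$&1&$\le1{,}355$&12,300&0.51&3,360\\
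\bottomrule
\end{tabular}
\caption{Samples and pass probabilities are for a best-responding agent with the median revenue. Break-even is the revenue above which the agent enters. The p-value columns are rounded and use the normal approximation of~\cite{hcc} with a negligible minimum sample size.}
\label{tab:numbers}
\end{table}

Both mechanisms keep out every ineffective product. In these three cases the CUSUM menu uses fewer samples, approves the effective product with certainty, and lowers the revenue needed to justify a trial by roughly 30 to 60 percent.

\appendix

\section{Notation Table}
\begin{center}
\begin{tabular}{cl}
\toprule
Symbol&Usage\\
\midrule
$\mu,\ \mu_b$&effectiveness of the product and of the baseline\\
$R,\ B$&revenue and its upper bound\\
$c_0,\ c$&entry cost and cost per sample\\
$u_\delta,\ V_\delta$&utility of a test without and with the option to quit\\
$U_M,\ \Pass_M$&best-response utility and pass probability in $M$\\
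$L_n,\ m_n,\ S_n$&likelihood ratio, its running minimum, and the CUSUM statistic\\
$\tc,\ \tau^*_\mu$&CUSUM approval time without and with the head start\\
$K(\mu)$&expected cost of approval after a truthful claim in $M^*$\\
$\ub$&cap on the profit of ineffective products\\
$a,\ g$&rejection level and approval boundary of a ratchet test\\
\bottomrule
\end{tabular}
\end{center}

\section{Omitted Proofs in Section~\ref{sec:agent}}\label{app:agent}

\paragraph{Proof of Lemma~\ref{lem:calibrate}}
\begin{proof}
Let $T(h,\gamma)=\E_0\tc$. A long enough run of successes stops the rule, so $\tc$ has geometric tails, uniformly over bounded $h$. By dominated convergence, $T$ is continuous in $\gamma$, and
\[
\lim_{h'\uparrow h}T(h',1)=T(h,1),\qquad\lim_{h'\downarrow h}T(h',1)=T(h,0).
\]
We have $T(\mu/\mu_b,1)=1/\mu_b<B/c$, and $T(h,1)$ increases to infinity with $h$. Take $h=\sup\{h':T(h',1)\le B/c\}$, so that $h\ge\mu/\mu_b>1$. Then $T(h,1)\le B/c\le T(h,0)$, and some $\gamma$ gives equality.

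With $(h,\gamma)$ fixed, $\E_0\tau^*_\mu$ has the same monotonicity and continuity properties in $(k,\gamma')$. It equals $0$ at $(1,1)$. It equals $B/c$ at $(h,0)$, because $L_n\le S_n$. The same argument on $[1,h]$ therefore reaches the value $(B-c_0)/c$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:cost}}
\begin{proof}
Fix $\mu$ and write $\tau^*=\tau^*_\mu$. We regard $\tc$ and $\tau^*$ as tests that approve when they stop. Call a test \emph{$e$-safe} if
\[
B\,\P_0(A,\tau\le\sigma)\le e+c\,\E_0[\tau\wedge\sigma]\qquad\text{for all quitting rules }\sigma .
\]
By hypothesis, $\delta$ is $c_0$-safe. By Lemma~\ref{lem:price}, $\tau^*$ is $c_0$-safe and $\tc$ is $0$-safe. We may assume that $\E_1\tau<\infty$.

\medskip\noindent\textbf{Step 1: averaging the constraints.}
For $z\in(0,1]$, put $Z_n=\min(z,m_n)/L_n$. This is a Markov chain on $(0,1]$ with
\[
Z_0=z,\qquad Z_{n+1}=\min(1,Z_n/\Lambda_{n+1}).
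\]
For $0<t<z$, let $\sigma_t=\inf\{n:L_n\le t\}$. Then $\int_0^z\one[\sigma_t>n]\,dt=L_nZ_n$. Apply $e$-safety to $\sigma_t$, shrink the event $\{\tau\le\sigma_t\}$ to $\{\tau<\sigma_t\}$, and integrate over $t$. Changing measure term by term gives
\begin{equation}\label{eq:average}
B\,\E_1[Z_\tau\one_A]\le ez+c\,\E_1\sum_{n<\tau}Z_n .
\end{equation}
Equality holds in the two cases
\begin{equation}\label{eq:cases}
(\tau,e,z)=(\tc,0,1)\qquad\text{and}\qquad(\tau,e,z)=(\tau^*,c_0,k/h).
\end{equation}
To see this, note that $S_{\sigma_t}=1<h$ and $L_{\sigma_t}<1\le k$, so neither test stops exactly at $\sigma_t$. In the second case $L_{\sigma_t}<k/h$, so after $\sigma_t$ the event $L_n\ge k$ implies $S_n>h$. Hence $\tau^*=\tc$ on $\{\tau^*>\sigma_t\}$. The equality condition of Lemma~\ref{lem:price} thus holds for every $t$ in both cases.

\medskip\noindent\textbf{Step 2: a value function.}
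This step follows the method of~\cite{moustakides}. Put $\theta=1/h$ and
\[
\varphi(z)=cz+B\big(z-\E_1[Z_1\mid Z_0=z]\big)=cz+B\,\E_0(z-\Lambda_1)_+ .
\]
The function $\varphi$ is positive, bounded and increasing. Let $\rho=\inf\{n\ge1:Z_n\le\theta\}$, whose mean is bounded uniformly in $z$. Define the bounded function
\[
F(z)=\E_1\Big[\sum_{n<\rho}(\varphi(Z_n)-\eta)\ \Big|\ Z_0=z\Big],
\]
where $\eta>0$ is chosen so that $F(\theta)=0$. Conditioning on the first step gives
\begin{equation}\label{eq:poisson}
F(z)=\varphi(z)-\eta+\E_1[F(Z_1\vee\theta)\mid Z_0=z].
\end{equation}

We claim that $F$ is non-decreasing. Run the chain $\tilde Z_{n+1}=\theta\vee\min(1,\tilde Z_n/\Lambda_{n+1})$ from two points $z\le z'$ with the same outcomes. The two copies remain ordered, so iterating \eqref{eq:poisson} gives $F(z')-F(z)\ge\E_1[F(\tilde Z'_n)-F(\tilde Z_n)]$. The copies merge at $\theta$ after a long enough run of successes. The right side therefore tends to zero, which proves the claim.

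It follows that $F(z\vee\theta)=F(z)_+$. Define $J(z)=Bz-F(z)_+$. By \eqref{eq:poisson},
\begin{align}
J(z)&\le\eta-cz+\E_1[J(Z_1)\mid Z_0=z],&&\text{with equality for }z\ge\theta,\label{eq:J1}\\
J(z)&\le Bz,&&\text{with equality for }z\le\theta.\label{eq:J2}
\end{align}

\medskip\noindent\textbf{Step 3: a bound for every $e$-safe test.}
Take an $e$-safe test with $\E_1\tau<\infty$. Optional stopping in \eqref{eq:J1} gives
\[
J(z)\le\eta\,\E_1\tau-c\,\E_1\sum_{n<\tau}Z_n+\E_1J(Z_\tau).
\]
Using \eqref{eq:J2} on $A$ and then \eqref{eq:average}, we obtain
\begin{equation}\label{eq:master}
J(z)\le\eta\,\E_1\tau+ez+\E_1[J(Z_\tau)\one_{A^c}]\qquad\text{for all }z\in(0,1].
\end{equation}
Equality holds in both cases \eqref{eq:cases}. Indeed, $1/Z_n$ equals $S_n$ in the first case and $\max(S_n,hL_n/k)$ in the second. So each test continues only when $Z_n\ge\theta$ and approves only when $Z_n\le\theta$.

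\medskip\noindent\textbf{Step 4: conclusion.}
We apply \eqref{eq:master} three times. For $\tc$, it gives $J(z)\le\eta\,\E_1\tc=J(1)$ for all $z$. The equality in \eqref{eq:J1} at $z=1$ then shows that $\eta\ge c$.

For $\tau^*$, with $T=\E_1\tau^*$, it gives $J(z)\le\eta T+c_0$ for all $z$, and $J(k/h)=\eta T+c_0k/h$.

For $\delta$ at $z=k/h$, it now gives $\eta T\le\eta\,\E_1\tau+(\eta T+c_0)\P_1(A^c)$. Since $\eta\ge c$, this implies
\[
cT\,\P_1(A)\le c\,\E_1\tau+c_0\P_1(A^c).
\]
Adding $c_0\P_1(A)$ to both sides proves the theorem.
\end{proof}

\section{Omitted Proof in Section~\ref{sec:principal}}\label{app:principal}

\paragraph{Proof of Theorem~\ref{thm:ratchet}}
\begin{proof}
Put $w=(1-p)/p$, and for $\eps\ge0$ define
\[
W_\eps(\delta)=R\,\P_1(A)-c\,\E_1\tau+w\big(R\,\P_0(A)-c\,\E_0\tau\big)-\eps\,\E_0\tau .
\]
The objective in the theorem is $pW_0-c_0$. The constraints with $r\le c_0$ hold automatically. Steps 1--5 solve a perturbed problem in which ties after time $0$ have probability zero, and Step 6 removes the perturbation.

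\medskip\noindent\textbf{Step 1: the perturbed problem and its multiplier.}
Fix $\eps>0$. Attach to each $X_i$ an independent variable $\xi_i$ that is $N(0,1)$ under $\P_0$ and $N(\eps,1)$ under $\P_1$. In Steps 1--5, tests and quitting rules observe the pairs $(X_i,\xi_i)$, and $\Lambda_i,L_n,m_n,S_n$ refer to these pairs. Thus $\Lambda_i$ gains a factor $\exp(\eps\xi_i-\eps^2/2)$ and has a positive density on $(0,\infty)$. We write $\Lambda$ for a generic copy. As $\eps\to0$ we have $\P_0(\Lambda>1)\to\mu_b$, so we may assume that
\begin{equation}\label{eq:small}
c_0\,\P_0(\Lambda>1)>c .
\end{equation}

Describe a test by the conditional probabilities $\mathsf A_n$ of approving at time $n$ and $\mathsf C_n$ of continuing past time $n$, given the first $n$ observations. Tests correspond to the adapted non-negative sequences with $\mathsf A_n+\mathsf C_n\le\mathsf C_{n-1}$ and $\mathsf C_{-1}=1$. These sequences form a convex set, which is compact in the product of the weak-$*$ topologies of $L^\infty$.

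Let $W^j_\eps(\delta)$ be the value of $W_\eps$ for the test that follows $\delta$ through time $j$ and approves if $\delta$ is still running. It is continuous in $\delta$ and decreases to $W_\eps(\delta)$ as $j\to\infty$. Hence $W_\eps$ is upper semicontinuous. Each $V_\delta(\mu_b,r)$ is a supremum of continuous affine functions of $\delta$, one for each bounded quitting rule. It is therefore convex and lower semicontinuous in $\delta$, and it is 1-Lipschitz in $r$. So $W_\eps$ has a maximizer $\delta_\eps$ among the $\ub$-feasible tests.

We use the Lagrange multiplier theorem~\cite[\S8.3, Theorem 1]{luenberger} in the following form. Suppose that a finite concave function is maximized on a convex set, subject to a convex constraint with values in $C[c_0,B]$, and that some point satisfies the constraint with uniform slack. Then the maximizer also maximizes the Lagrangian for some finite non-negative measure on $[c_0,B]$.

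Here the convex set is $\mathcal D=\{\delta:\E_0\tau<\infty,\ \E_1\tau<\infty\}$, which contains $\delta_\eps$. Immediate rejection has slack at least $c_0$. So there is a finite measure $\nu$ such that $\delta_\eps$ maximizes
\[
\mathcal G(\delta)=W_\eps(\delta)-\int\big(V_\delta(\mu_b,r)+c_0\big)\,\nu(dr)
\]
over $\mathcal D$. If $\nu=0$, then $\delta_\eps$ approves at once, and we go to Step 6. Otherwise let $\yb>0$ be the mass of $\nu$. Let $r:[0,\yb)\to[c_0,B]$ be the non-increasing right-continuous function that carries Lebesgue measure to $\nu$. Put $\Gamma(y)=\int_0^yr(t)\,dt$. This function is concave, with one-sided derivatives $r^+(y)=r(y)$ and $r^-(y)=r(y-)$.

\medskip\noindent\textbf{Step 2: a Bellman equation.}
In this step we treat $w$ as a variable. For a function $\Psi(\ell,w,y)$ on $[0,\infty)^2\times[0,\yb]$, define
\begin{align*}
H(\ell,w,y)&=c(y-\ell-w)-\eps+\E_0\Psi(\ell\Lambda,w,y),\\
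\Hh(\ell,w,y)&=\min_{0\le y'\le y}H(\ell,w,y'),\\
\mathcal T\Psi(\ell,w,y)&=\max\big\{0,\ \Hh(\ell,w,y),\ R(\ell+w)-\Gamma(y)\big\}.
\end{align*}
The three branches of the maximum stand for rejecting, continuing and approving. Consider the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=1pt]
\item $\Psi$ is jointly convex and $0\le\Psi\le R(\ell+w)$.
\item $\Psi(\ell,w,y)\ge\Psi(0,\ell+w,y)$.
\item For $y<y'$, the difference $\Psi(\ell,w,y)-\Psi(\ell,w,y')$ lies in $[0,\Gamma(y')-\Gamma(y)]$ and is non-decreasing in $\ell>0$.
\end{enumerate}
Assume that $\Psi$ has these properties. Then $H$ and $\Hh$ are jointly convex, and taking $y'=0$ shows that $\Hh\le(R-c)(\ell+w)$. Property (ii), Jensen's inequality and $\E_0\Lambda=1$ give $\Hh(\ell,w,y)\ge\Hh(0,\ell+w,y)$. Hence $\mathcal T\Psi$ satisfies (i) and (ii). Before checking (iii), we record three facts.

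\emph{Derivatives.} Put $D^\pm=-\partial_y^\pm\Psi$ and $d^\pm=-\partial_y^\pm H$, and suppress $w$. Dominated convergence and the convexity of $H$ in $y$ give
\begin{equation}\label{eq:deriv}
d^\pm(\ell,y)=\E_0D^\pm(\ell\Lambda,y)-c,\qquad-\partial_y^\pm\Hh=(d^\pm)_+ .
\end{equation}
By (iii), $d^\pm(\ell,y)$ is at most $r^\pm(y)$ and is non-decreasing in $\ell>0$.

\emph{Rejection level.} There is $a(y)\in[0,\infty]$ such that $\Hh<0$ for $0<\ell<a(y)$ and $\Hh>0$ for $\ell>a(y)$. If $\Hh(0,w,y)<0$, this follows from convexity in $\ell$. Otherwise, since $\Hh(0,0,y)=-\eps$, convexity in $w$ gives $\Hh(0,\ell+w,y)>0$ for all $\ell>0$. Then $\Hh(\ell,w,y)>0$ as well, and we take $a(y)=0$.

\emph{Approval level.} The function $\Hh_+$ is convex in $\ell$ and at most $(R-c)_+(\ell+w)$, so its slope in $\ell$ is at most $(R-c)_+$. Therefore $R(\ell+w)-\Gamma(y)-\Hh_+$ increases strictly to infinity in $\ell$. By \eqref{eq:deriv}, it is non-increasing in $y$. So there is a non-decreasing function $G:[0,\yb]\to[0,\infty)$ such that approval is the only maximal branch for $\ell>G(y)$ and is not maximal for $0<\ell<G(y)$. Since $\Gamma(0)=0$, we have $G(0)=0$.

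The right derivative of a maximum is the largest right derivative among the maximal branches. For $\ell>0$, this gives
\[
-\partial_y^+\mathcal T\Psi=
\begin{cases}
(d^+(\ell,y))_+\,\one[\ell>a(y)],&\ell\le G(y),\\
r^+(y),&\ell>G(y),
\end{cases}
\]
which is non-decreasing in $\ell$. For every $\ell\ge0$, the quantity $-\partial_y^+\mathcal T\Psi$ lies in $[0,r^+(y)]$ by \eqref{eq:deriv}. Since $\mathcal T\Psi$ is Lipschitz in $y$, integrating shows that it satisfies (iii).

The zero function satisfies (i)--(iii), and $\mathcal T$ is monotone. So the iterates $\mathcal T^j0$ increase to a limit $\Psi$ that satisfies (i)--(iii). The corresponding functions $H$ converge pointwise by monotone convergence. They share a Lipschitz constant in $y$, so they converge uniformly in $y$. Hence $\Psi=\mathcal T\Psi$.

From now on we use this $\Psi$, fix $w$ at its given value, and suppress it. Let $y^*(\ell)$ be the least minimizer of $H(\ell,\cdot)$ on $[0,\yb]$. It is non-decreasing in $\ell>0$ because $d^+$ is. Define
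\[
a=a(\yb),\qquad g(m)=G(y^*(m)),\qquad h(m)=g(m)/m .
\]
Then $g$ is non-decreasing. Also, for $\ell>a$ and every $y$, we have $\Hh(\ell,y)\ge\Hh(\ell,\yb)>0$.

\medskip\noindent\textbf{Step 3: an upper bound on the Lagrangian.}
Put $y_{-1}=\yb$ and $y_n=y^*(m_n)=\min(y_{n-1},y^*(L_n))$. For $0\le t<\yb$, let $\sigma_t=\inf\{n\ge0:y_n\le t\}$. Bound $V_\delta(\mu_b,r(t))$ from below using the quitting rule $\sigma_t$, and integrate over $t$. For $\delta\in\mathcal D$, this gives
\begin{equation}\label{eq:GJ}
\mathcal G(\delta)\le\mathcal J(\delta):=\E_0\Big[\big(R(L_\tau+w)-\Gamma(y_{\tau-1})\big)\one_A+\sum_{n<\tau}\big(c(y_n-L_n-w)-\eps\big)\Big].
\end{equation}
By convexity of $H$ in $y$, we have $\Hh(L_n,y_{n-1})=H(L_n,y_n)$. Let $e_n\ge0$ be the amount by which $\Psi(L_n,y_{n-1})$ exceeds the branch that $\delta$ chooses at time $n$. Telescoping gives
\begin{equation}\label{eq:gap}
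\Psi(1,\yb)-\mathcal J(\delta)=\E_0\sum_{n\le\tau}e_n .
\end{equation}
The remainder after $j$ steps of the telescoping is at most $R\,\P_1(\tau\ge j)+Rw\,\P_0(\tau\ge j)$, which tends to zero.

Suppose that continuing is not a maximal branch at $(1,\yb)$. Then stopping at once attains $\mathcal G=\Psi(1,\yb)$. By \eqref{eq:GJ} and \eqref{eq:gap}, $\delta_\eps$ also stops at once, and we go to Step 6. In Steps 4 and 5 we assume that continuing is maximal at $(1,\yb)$. This implies $a\le1\le G(\yb)$.

\medskip\noindent\textbf{Step 4: the ratio $h(m)$ is monotone.}
For $h\ge1$, let $\pi(h)=c\,\E_0\inf\{n:S_n>h\}$. This is strictly increasing in $h$, since $\Lambda$ has a positive density. Let $N=\inf\{n\ge1:L_n\notin(1,h]\}$ and $s(h)=\P_0(L_N>h)>0$. The proof of Lemma~\ref{lem:price} does not use the Bernoulli form of $\Lambda$. Applying that lemma with $\tau=\tc$ and the quitting rules $\sigma\wedge N$ and $N$ gives
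\begin{equation}\label{eq:attempt}
c\,\E_0[N\wedge\sigma]\ge\pi(h)\,\P_0(L_N>h,\ N\le\sigma),\qquad c\,\E_0N=\pi(h)\,s(h).
\end{equation}
In particular $\pi(h)\ge ch$, because $s(h)\le1/h$.

Fix $m\in(0,1]$ with $m\ge a$, and put $y=y^*(m)$. We claim that $h(m)\ge1$, that $y>0$, and that
\begin{equation}\label{eq:marginal}
\pi(h(m))\le r^-(y),\qquad\text{and}\qquad\pi(h(m))\ge r^+(y)\ \text{ if }y<\yb .
\end{equation}

If $y=\yb$, then $g(m)=G(\yb)\ge1\ge m$. If $y<\yb$, the optimality of $y$ gives $d^+(m,y)\le0$. In that case $G(y)>m$, since otherwise \eqref{eq:deriv} and \eqref{eq:small} would give $d^+(m,y)\ge c_0\P_0(\Lambda>1)-c>0$. So $h(m)\ge1$ in both cases. As $G(0)=0$, it follows that $y>0$, and the optimality of $y$ gives $d^-(m,y)\ge0$.

Now suppress $y$, take $N$ with threshold $h=h(m)$, and write $s=s(h)$. The Bellman equation gives
\[
D^\pm=r^\pm\ \text{ on }(G,\infty),\qquad D^\pm=(d^\pm)_+\ \text{ on }(m,G),\qquad0\le D^\pm\le(d^\pm)_+\ \text{ on }(0,G).
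\]
For $1\le n<N$, we have $mL_n\in(m,G)$ almost surely. Iterating \eqref{eq:deriv} up to time $N$ therefore yields
\begin{equation}\label{eq:iterate}
d^\pm(m)\ge\E_0D^\pm(mL_N)-c\,\E_0N ,
\end{equation}
with equality if $d^\pm\ge0$ on $(m,G)$.

If $y<\yb$, then \eqref{eq:iterate} and \eqref{eq:attempt} give $0\ge d^+(m)\ge(r^+-\pi(h))s$. This is the second inequality in \eqref{eq:marginal}.

For the first, recall that $d^-$ is non-decreasing and $d^-(m)\ge0$. So \eqref{eq:iterate} is an equality for $d^-$, and $D^-(\ell)\le d^-(m)$ for $\ell<m$. Therefore
\[
d^-(m)\le r^-s+d^-(m)(1-s)-\pi(h)s .
\]
This gives $\pi(h)\le r^--d^-(m)\le r^-$ and proves the claim.

Now take $m<m'$ in $[a,1]\cap(0,1]$. If $y^*(m)=y^*(m')$, then clearly $h(m')\le h(m)$. Otherwise $y^*(m)<y^*(m')$, and \eqref{eq:marginal} gives
\[
\pi(h(m'))\le r^-(y^*(m'))\le r^+(y^*(m))\le\pi(h(m)).
\]
So $h$ is non-increasing on this range. Moreover $1\le h(m)\le B/c$, since $c\,h(m)\le\pi(h(m))\le B$. If $a>0$, redefine $g(m)=h(a)m$ for $m<a$. Then $(a,g)$ meets the definition of a ratchet test.

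\medskip\noindent\textbf{Step 5: $\delta_\eps$ is a ratchet test.}
Suppose that $n\ge1$ and $m_{n-1}\ge a$, and consider the branches at $(L_n,y_{n-1})$. If $L_n>g(m_{n-1})$, approving is the only maximal branch. If $a<L_n<g(m_{n-1})$, continuing is the only one. If $L_n<a$, then $L_n<g(m_{n-1})$ and $y^*(L_n)\le y_{n-1}$. Hence $\Hh(L_n,y_{n-1})=\Hh(L_n,\yb)<0$, and rejecting is the only one. The remaining cases have probability zero.

Let $\delta^\circ$ be the ratchet test $(a,g)$ that always begins sampling and continues at ties. It stops no later than the first $n$ with $\Lambda_n>B/c$, so it lies in $\mathcal D$. All its gaps $e_n$ vanish, so $\mathcal J(\delta^\circ)=\Psi(1,\yb)$. We show that \eqref{eq:GJ} is an equality for $\delta^\circ$. For this it suffices that $\sigma_t$ be an optimal quitting rule for a baseline agent with revenue $r(t)$.

Divide a run of $\delta^\circ$ into attempts, which begin at time $0$ and at each new minimum of $L_n$ where the test continues. Conditionally on the past, an attempt that begins at level $m$ is a copy of the run up to time $N$ with threshold $h(m)$. By \eqref{eq:attempt}, any quitting rule has a conditional expected net gain of at most
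\[
\big(r(t)-\pi(h(m))\big)_+\,s(h(m))
\]
during this attempt. Completing the attempt gains exactly $(r(t)-\pi(h(m)))\,s(h(m))$.

The attempts with $y^*(m)>t$ come first, and $\sigma_t$ completes all of them. For these, \eqref{eq:marginal} gives $\pi(h(m))\le r^-(y^*(m))\le r(t)$. The rule $\sigma_t$ begins none of the other attempts. For those, \eqref{eq:marginal} gives $\pi(h(m))\ge r^+(y^*(m))\ge r(t)$. So $\sigma_t$ attains the upper bound in every attempt and is optimal.

Thus $\mathcal G(\delta_\eps)\ge\mathcal G(\delta^\circ)=\Psi(1,\yb)$. By \eqref{eq:GJ} and \eqref{eq:gap}, all gaps of $\delta_\eps$ vanish almost surely. So $\delta_\eps$ holds a lottery at time $0$ and, if it begins sampling, agrees almost surely with $\delta^\circ$.

\medskip\noindent\textbf{Step 6: removing the perturbation.}
In every case we may now take $\delta_\eps$ to be a ratchet test for the perturbed likelihood ratio that continues at ties. Its parameters $(a_\eps,g_\eps)$ satisfy $1\le g_\eps(1)\le B/c$. If it stops at time $0$, we take $a_\eps=0$ and $g_\eps\equiv1$. Let $\tilde\delta_\eps$ be the test of the original Bernoulli outcomes that runs $\delta_\eps$, drawing $\xi_i\sim N(0,1)$ as its own auxiliary variables.

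\emph{Feasibility.} Turning the $i$th outcome from a failure into a success multiplies $L_n$ by a fixed factor $\kappa>1$ for all $n\ge i$. It multiplies $m_{n-1}$ by a factor in $[1,\kappa]$. Since $g_\eps(m)/m$ is non-increasing, it multiplies $g_\eps(m_{n-1})$ by at most $\kappa$. So the change neither prevents nor delays an approval. Seeing the initial lottery does not help a quitting rule, which matters only if sampling begins. Lemma~\ref{lem:monotone} and the feasibility of $\delta_\eps$ therefore give
\begin{equation}\label{eq:allnull}
V_{\tilde\delta_\eps}(\mu',r)\le\ub(r)\qquad\text{for all }\mu'\le\mu_b\text{ and }r\le B .
\end{equation}

\emph{Limit.} The function $\log g_\eps$ is 1-Lipschitz in $\log m$. By the Arzel\`a--Ascoli theorem and a diagonal argument, there is a sequence $\eps\to0$ along which $a_\eps\to a$, $g_\eps\to g$ locally uniformly, and the probabilities $(\mathsf A_n,\mathsf C_n)$ of $\tilde\delta_\eps$ converge at every finite history. Let $\delta^*$ be the limiting test. The bound \eqref{eq:allnull} passes to $\delta^*$, because the payoff of each bounded quitting rule converges.

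At a fixed history, the perturbed likelihood ratios converge in probability to the original ones. So whenever one of the strict conditions in the definition of a ratchet test holds for $(a,g)$, its perturbed version holds with probability tending to one. The conditions on $g$ are also preserved in the limit. Hence $\delta^*$ is a ratchet test.

\emph{Optimality.} Let $\delta$ be any $\ub$-feasible test of the original outcomes. Let $\delta^{(i)}$ follow $\delta$ through time $i$ and then reject. This test is feasible in the perturbed problem, since under $\P_0$ the variables $\xi_1,\xi_2,\ldots$ only supply independent randomization. Hence, for every $j$,
\[
W^j_\eps(\delta_\eps)\ge W_\eps(\delta_\eps)\ge W_0(\delta^{(i)})-\eps i .
\]
The total variation distance between $N(\eps,1)^{\otimes j}$ and $N(0,1)^{\otimes j}$ tends to zero with $\eps$. So $W^j_\eps(\delta_\eps)-W^j_0(\tilde\delta_\eps)\to0$, while $W^j_0(\tilde\delta_\eps)\to W^j_0(\delta^*)$. It follows that $W^j_0(\delta^*)\ge W_0(\delta^{(i)})$. Letting $j\to\infty$ and then $i\to\infty$ gives $W_0(\delta^*)\ge W_0(\delta)$.
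\end{proof}

\end{document}
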